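# How Many Channels Does a ReLU Encoder Need for Perfect Reconstruction?

Claude

*Autonomous unpublished manuscript*

## Abstract

Encoder-decoder convolutional neural networks (CNNs) can be read as frame expansions in which the ReLUs select the frame according to the input. The standard way to retain perfect reconstruction under ReLU is to pair each filter with its exact negative, a condition that almost every perturbation destroys. We ask how many channels an encoder layer needs before an open set of filters admits an exact CNN decoder. For every filter support and pooling stride, we show that the answer is $\rho p+O(1)$, where $p$ is the number of input channels and $\rho$ is given by a sumset formula. For $d$-dimensional filters of side $r$ without pooling,
$$\rho=\max\left\{3,\ \frac{(2r-1)^d+2}{r^d}\right\},$$
and the error is bounded independently of $r$. The dense-layer ratio of three thus holds for $3\times3$ filters, but fails for all larger square filters and for all cubic filters of side at least two.

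## 1. Introduction

Ye and Sung (2019) showed that an encoder-decoder CNN computes an expansion $\tilde{\mathcal B}(x)\mathcal B(x)^\top x$, in which the ReLU masks determine the two matrices. Their analysis suggests two rules for the number of channels. Whitney's embedding theorem points to slightly more than twice the number of input channels. Their frame condition, which gives perfect reconstruction once the ReLUs are removed, multiplies the number of channels by the number of taps.

Neither rule tells us when the masked matrices $\mathcal B(x)$ are actually frames whose duals a CNN can compute. Filters in exactly opposite pairs achieve this with twice the input channels (Ye et al., 2018), but such filters form a set of measure zero. We therefore ask:

> How many channels are needed for an open set of ReLU encoders to admit exact CNN decoders, each valid at every signal size?

The answer depends on how the filter windows overlap. Our findings are as follows.

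- For any filter support and stride, a min-max formula gives the threshold up to an additive term independent of $p$. Below that range, almost every encoder fails even to be injective.
- For cubic supports, the formula has a closed form for every dimension, side length and stride. One branch comes from perturbations of the whole signal, and the other from perturbations of a few pixels.
- In one dimension with stride $s$, the threshold is exactly $3sp+1$. For $3\times3$ filters without pooling, it is $3p+3$ or $3p+4$.
- The expansion is needed only once. Any number of further layers without pooling costs at most $d$ additional channels.

The proofs are given in the appendices.

## 2. Related Works

For linear filter banks, Law et al. (2009) proved that a generic $q\times p$ Laurent polynomial matrix in $d$ variables is left invertible exactly when $q\ge p+d$. Our question is the ReLU counterpart of theirs.

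Injectivity of ReLU layers was studied through frames by Bruna et al. (2014), Puthawala et al. (2022) and Haider et al. (2024). For dense layers, the least expansion factor is two and is attained only by opposite pairs (Puthawala et al., 2022). Gaussian dense layers have a sharp threshold, numerically near $6.698$ (Maillard et al., 2023; Xie, 2026). A lemma of Gale (1956) gives $3n-1$ vectors in general position in $\mathbb R^n$ with at least $n$ in every open half-space through the origin. This accounts for a ratio of three for open sets of dense layers, and we do not claim that number as new.

For convolutions, Puthawala et al. (2022, Theorem 4) show that injectivity follows if the neurons whose windows lie inside a box determine the input on that box. For generic filters this criterion needs $q>pr^d$: a corner pixel lies in only one such window, and up to $pr^d$ generic neurons on that window can all be switched off. Without pooling, our threshold is below $2^dp+O_d(1)$ for $d\ge2$, whatever the filter size.

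Our construction combines Gale's alternating signs with the variation-diminishing property of Gaussian kernels (Karlin, 1968). That property is one-dimensional, and our main tool is a substitute for it on $\mathbb Z^d$. Its counting step resembles the count of non-crossing routes in Danilov et al. (2012). To evaluate the resulting formula, we use the radial argument behind the parallel-volume inequality of Kneser (1951) and Stachó (1976).

## 3. ReLU Encoders

### 3.1 Definition

#### 3.1.1 Basic architecture

A signal is a map $x:\mathbb Z^d\to\mathbb R^p$. Signals with periodic boundary conditions are special cases. Fix a stride $s\ge1$ and a filter support $W\subset\{0,\dots,r-1\}^d$ with $|W|\ge2$. We assume $W+s\mathbb Z^d=\mathbb Z^d$, so that every input pixel is seen. We call $W$ *cubic* if it equals $\{0,\dots,r-1\}^d$ with $r>s$.

Write $[q]=\{1,\dots,q\}$. An encoder layer with $q$ channels is $\mathcal E(x)=\sigma(Ax)$, where $\sigma$ is the ReLU and
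$$(Ax)_j[t]=\sum_{k=1}^p\sum_{a\in W}\psi_{j,k}[a]\,x_k[t+a],\qquad j\in[q],\quad t\in s\mathbb Z^d.$$
This is the layer of Ye and Sung with $A=E^\top$ and pooling by subsampling. Its frame matrix is $\mathcal B(x)=E\Lambda(x)$, where $\Lambda(x)$ is the ReLU mask.

For $S\subset\mathbb Z^d$, the output pixels that see $S$ form the set
$$N(S)=(S-W)\cap s\mathbb Z^d.$$
A set $T$ of output pixels sees the input pixels $T+W$.

#### 3.1.2 Encoder with skipped connection

A skipped connection passes on the features before pooling. The pooled features are a subset of these, so this case is covered by setting $s=1$.

### 3.2 Parameterization and decodability

Collect the filters in $\Psi\in\mathbb R^{qp|W|}$. We call $\Psi$ **decodable** if there is an $R$ such that, for all signals $x,x'$ and all pixels $u$,
$$\mathcal E(x)[t]=\mathcal E(x')[t]\ \text{ whenever }\ \|t-u\|_\infty\le R\quad\Longrightarrow\quad x[u]=x'[u].$$
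Every finite patch extends to a periodic signal. Hence decodability is necessary for one decoder with a finite receptive field to be exact at all signal sizes.

Let $q^*$ be the least $q$ for which the decodable filters have positive Lebesgue measure. For fixed $R$ the condition is semialgebraic, so $q^*$ is also the least $q$ for which they contain a nonempty open set. Adding channels preserves decodability.

## 4. Theoretical Analysis

### 4.1 Links to the frame representation

We first check that decodability gives the desired frame expansion.

**Proposition 1.**

1) *If $\Psi$ is decodable, there is a bias-free ReLU CNN $\mathcal D$ with a linear last layer such that $\mathcal D(\mathcal E(x))=x$ for all $x$. For every period divisible by $s$ and almost every $x$ of that period, the product $\tilde{\mathcal B}(x)$ of its weights and masks satisfies*
$$\tilde{\mathcal B}(x)\mathcal B(x)^\top=I.$$
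*The frame bounds of these $\mathcal B(x)$ can be chosen independently of $x$ and of the period.*

2) *For any $q$ and almost every $\Psi$, no linear decoder is exact at any such period $m\ge2r$.*

A generic encoder therefore requires a nonlinear decoder, however wide the encoder is.

### 4.2 The channel threshold

Suppose that the input on a finite set $S$ is to be recovered from the $q|T|$ neurons at $T\subset N(S)$. These neurons depend on $p|T+W|$ input values. Heuristically, each value can be spent on switching off one neuron, and a global sign change switches off half of the rest. At least $p|S|$ neurons must survive, which suggests $q|T|\ge p(2|S|+|T+W|)$. We accordingly define
$$\rho(W,s)=\sup_{S}\ \min_{\emptyset\ne T\subset N(S)}\frac{2|S|+|T+W|}{|T|},\tag{1}$$
where $S$ ranges over the nonempty finite subsets of $\mathbb Z^d$. Taking $T=N(S)$ shows that $\rho\le3|W|$.

The next theorem shows that this count is correct despite weight sharing, and that one open set of filters meets it for all $S$ at once.

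**Theorem 2 (Channel threshold).** *Let $\rho=\rho(W,s)$.*

1) *If $q>\rho p+3|W|$, an explicit nonempty open set of filters is decodable.*

2) *If $q<\rho p-3|W|$, then for almost every $\Psi$ there are two distinct finitely supported signals with the same features.*

The shape of the support matters. Suppose that $s=1$ and the nonzero differences of elements of $W$ are all distinct. For $S=\{0\}$ and nonempty $T\subset-W$, we have $|T+W|=|T|(|W|-1)+1$. Hence $\rho>|W|-1$. For such scattered supports, the channels must grow in proportion to the number of taps, as in the frame condition of Ye and Sung.

### 4.3 Cubic filters and pooling

The usual filters need far fewer channels. For cubic $W$ and integers $e\ge1$, put
$$n=\lfloor r/s\rfloor,\qquad \delta=\frac{r-s}{n}\in(0,s),\qquad \rho_e=\max\{3s^e,\ (s+\delta)^e+2(s-\delta)^e\}.$$

**Theorem 3.** *For cubic $W$, we have $\rho(W,s)=\rho_d$.*

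| Filter | No pooling, or skipped connection | Stride 2 |
|---|---|---|
| one-dimensional | $3$ | $6$ |
| $3\times3$ | $3$ | $12$ |
| $5\times5$ | $83/25$ | $51/4$ |
| $7\times7$ | $171/49$ | $41/3$ |
| $3\times3\times3$ | $127/27$ | $29$ |

For example, when $p$ is large, almost every $3\times3\times3$ layer that quadruples the number of channels loses information, even without pooling.

The additive error can also be improved. Let $\Delta=\rho_1+\dots+\rho_{d-1}$. Convexity in $\delta$ gives $\rho_e\le\max\{3,2^e\}s^e$, so $\Delta$ is bounded independently of $r$ and $p$.

**Theorem 4.** *For cubic $W$,*
$$\rho_dp-\Delta-2<q^*\le\lfloor\rho_dp+\Delta\rfloor+1\qquad\text{and}\qquad q^*\ge3s^dp+2d-1.$$

Substitution gives the following values. For the last one, note that $3\le\rho_2<4$ when $s=1$.

**Corollary 5.** *Let $W$ be cubic.*

1) *If $d=1$, then $q^*=3sp+1$.*

2) *If $d=2$, $s=1$ and $r\in\{2,3\}$, then $q^*\in\{3p+3,3p+4\}$.*

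3) *If $d=2$, $s=1$ and $p=1$, then $q^*\in\{6,7\}$ for every $r\ge2$.*

### 4.4 Deep encoders

Later features are local functions of the first-layer features, so the lower bounds apply to the first layer of any deep encoder. The expansion need not be repeated.

**Corollary 6.** *Let the first layer have $q_1\ge q^*$ channels. Follow it by any number of convolutional ReLU layers without pooling, each with $q_1+d$ channels. For a set of filters of positive measure, a ReLU CNN recovers every input exactly from the last feature map alone.*

## 5. Discussion and Conclusion

We determined the channel ratio at which the input-dependent frames of a ReLU encoder can have CNN duals on an open set of filters. The ratio is a combinatorial invariant of the filter support and stride. It exceeds the dense value when the surroundings of a few pixels have enough freedom to switch off the neurons that see those pixels.

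Several limits should be noted. For $d\ge2$ we have not determined the additive term exactly, and a gap of one channel remains for $3\times3$ filters. Our filters have a very large dynamic range, and we make no claim about their conditioning or the size of their decoders. Finally, the inputs are unrestricted. The lower bounds persist with biases, since the inputs used in the proofs can be scaled up. On a bounded input set, however, large biases make the ReLU linear.

## Appendix A. Basic Definitions and Lemmas

Index the rows and columns of $A$ by points of $\mathbb Z^{d+2}$, with coordinates numbered $0,\dots,d+1$:
$$\mathbf t=(0,t_1,\dots,t_d,j),\qquad \mathbf u=(k,u_1,\dots,u_d,0).$$
The row $\mathbf t$ *sees* the column $\mathbf u$ if $u-t\in W$. Order rows by their **first** differing coordinate, and columns by their **last** differing coordinate.

Put
$$\Theta=(p+q)|W|,\qquad \eta=\frac1{2\max\{p,q,r\}+1},\qquad G=\big(\eta^{|\mu-\nu|}\big)_{\mu,\nu=0}^{d+1}.$$
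Choose $\beta$ with $\exp(\beta\eta^{d+1}/2)>4\Theta^2$. Let $\mathcal U$ be the open set of filters satisfying
$$1<(-1)^{j+q\lfloor a_d/s\rfloor}\,\psi_{j,k}[a]\,\exp(\beta\,w^\top Gw)<2,\qquad w=(k,a_1,\dots,a_d,-j),\tag{2}$$
for all $j,k$ and $a\in W$. In the matrix $A$, this vector $w$ is $\mathbf u-\mathbf t$. Throughout this appendix, $\Psi\in\mathcal U$ and $q$ is arbitrary.

For a signal $x$, call the pair $(\mathbf t,\mathbf u)$ *dominant* if
$$|A_{\mathbf t\mathbf u}x_{\mathbf u}|\ge\Theta^{-1}\max_{\mathbf u'}|A_{\mathbf t\mathbf u'}x_{\mathbf u'}|>0.$$
In a row with a nonzero term, the non-dominant terms together are smaller in absolute value than the largest term. This has two consequences.

- A row with negative response has a negative dominant term.
- A row with zero response and a nonzero term has at least two dominant terms.

**Lemma 7.** *Let $(\mathbf t,\mathbf u)$ and $(\mathbf t',\mathbf u')$ be dominant, with $\mathbf t<\mathbf t'$. Suppose that the rows agree in all coordinates below $i$, and the columns agree in all coordinates above $i$. If $i\in\{0,d+1\}$, or if $W$ is cubic, then $\mathbf u\le\mathbf u'$.*

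*Proof.* Suppose that $\mathbf u'<\mathbf u$. We first check that each row sees both columns. If $i=0$ the columns share a pixel, and if $i=d+1$ the rows do. Otherwise $W$ is cubic, and visibility can be checked coordinatewise. It is immediate outside coordinate $i$. In that coordinate $t_i\le t_i'$ and $u_i'\le u_i$, so both $u_i'-t_i$ and $u_i-t_i'$ lie between $u_i'-t_i'$ and $u_i-t_i$.

Let $\mu\ge i$ be the first coordinate in which the rows differ, and $\nu\le i$ the last in which the columns differ. Then
$$(\mathbf t'-\mathbf t)^\top G(\mathbf u-\mathbf u')=\eta^{\mu-\nu}\Big(\sum_{l\ge\mu}\eta^{l-\mu}(\mathbf t'-\mathbf t)_l\Big)\Big(\sum_{l\le\nu}\eta^{\nu-l}(\mathbf u-\mathbf u')_l\Big).$$
Each sum has leading term at least $1$. Its other terms total at most $\max\{p,q,r\}\,\eta/(1-\eta)=1/2$ in absolute value. The expression is therefore at least $\eta^{d+1}/4$, and (2) gives
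$$\frac{|A_{\mathbf t\mathbf u}A_{\mathbf t'\mathbf u'}|}{|A_{\mathbf t\mathbf u'}A_{\mathbf t'\mathbf u}|}\le4\exp\big(-2\beta(\mathbf t'-\mathbf t)^\top G(\mathbf u-\mathbf u')\big)<\Theta^{-2}.$$
Multiplying the two dominance inequalities and cancelling $|x_{\mathbf u}x_{\mathbf u'}|$ shows that this ratio is at least $\Theta^{-2}$, a contradiction. ∎

We divide the rows into groups in one of two ways.

- **(a)** For arbitrary $W$, a group consists of the rows at one output pixel.
- **(b)** For cubic $W$, a group consists of the rows with fixed $t_1,\dots,t_{d-1}$.

By Lemma 7 with $i=d+1$ or $i=d$, dominant columns never decrease along a group. This gives the following fact.

**(Z)** *Take a nonempty finite set of rows in one group, each with a nonzero term. The number of these rows with zero response is less than the number of columns dominant for at least one row of the set.*

Indeed, each zero row has two dominant columns. The largest dominant columns of the zero rows are therefore distinct, and none is the least dominant column.

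Let $T$ be a finite set of output pixels, and consider only the dominant pairs with $t\in T$. Let $\operatorname{col}(x,T)$ be the number of columns occurring in them. Let $\operatorname{dom}(x,T)$ be the sum, over all groups, of the number of columns occurring with that group. Finally, put
$$M_i(x,T)=\{(t_1,\dots,t_i,u_{i+1},\dots,u_d):(\mathbf t,\mathbf u)\text{ dominant},\ t\in T\}.$$

**Lemma 8.** *In case (a), $\operatorname{dom}(x,T)$ is at most $\operatorname{col}(x,T)$ plus the number of pixel pairs $(t,u)$, $t\in T$, that carry a dominant pair. In case (b),*
$$\operatorname{dom}(x,T)\le\operatorname{col}(x,T)+\sum_{i=1}^{d-1}|M_i(x,T)|.$$

*Proof.* A chain in a product of two linearly ordered sets has at most as many elements as its two projections together.

In case (a), fix an input pixel $u$. By Lemma 7 with $i=0$, the pairs $(t,k)$ arising from dominant pairs at $u$ form a chain. Summing over $u$ gives the claim.

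In case (b), let $P_i$ be the set of tuples $(t_1,\dots,t_i;\mathbf u)$ arising from dominant pairs. Then $|P_0|=\operatorname{col}(x,T)$ and $|P_{d-1}|=\operatorname{dom}(x,T)$. Partition $P_i$ according to $(t_1,\dots,t_{i-1},u_{i+1},\dots,u_d)$. In each part, the pairs $(t_i,\mathbf u)$ form a chain by Lemma 7. Summed over the parts, the two projections have sizes $|M_i|$ and $|P_{i-1}|$. Hence $|P_i|\le|P_{i-1}|+|M_i|$. ∎

For signals $h$ and $g$, let $X(h,g)$ be the number of rows with $Ah\ne0$ and $Ag\ge0$.

**Lemma 9.** *Let $h$ have nonempty finite pixel support $S$, and let $g$ be any signal. Let $T\subset N(S)$ in case (a), and $T=N(S)$ in case (b). Then*
$$q|T|\le2\operatorname{dom}(h,T)+\operatorname{dom}(g,T)+2X(h,g).$$

*Proof.* In each group, split the rows with $t\in T$ into maximal runs of consecutive rows. Different runs of one group share no column dominant for $h$. In case (a) there is only one run. In case (b), the rows of a group that see a given pixel of $S$ are consecutive, and their pixels all lie in $T$.

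Consider a run of $L$ rows. Suppose that $z$ of them have $Ah=0$, that $\xi$ are counted by $X(h,g)$, and that $v$ consecutive pairs have $Ag<0$ in both rows. Every other consecutive pair contains one of the $z+\xi$ rows. Hence
$$L\le2z+1+2\xi+v.$$
By (Z), the numbers $2z+1$ sum over all runs to at most $2\operatorname{dom}(h,T)$.

It remains to bound the sum of the $v$. For each row with $Ag<0$, select a dominant column whose term is negative. By (2), each nonzero entry of $A$ has sign
$$(-1)^{j+qt_d/s}\,(-1)^{q\lfloor u_d/s\rfloor}.$$
The first factor alternates along a group, and the second depends only on the column. Two consecutive rows therefore cannot select the same column. The selections never decrease, so each pair counted by $v$ gives a strict increase. Thus the $v$ sum to at most $\operatorname{dom}(g,T)$. ∎

For cubic $W$, write $W_{>i}=\{0\}^i\times\{0,\dots,r-1\}^{d-i}$.

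**Lemma 10.** *Suppose that a linear combination of $\ell\ge1$ distinct rows of $A$, with all coefficients nonzero, vanishes. Let $T$ be the set of their pixels. Then*
$$p|T+W|<\ell+|W||T|.$$
*If $W$ is cubic, then also*
$$p|T+W|<\ell+\sum_{i=1}^{d-1}|T+W_{>i}|.$$

*Proof.* Lemmas 7 and 8 and fact (Z) use neither the signs in (2) nor the lattice on which the rows lie. Exchange rows with columns and reverse the order of the $d+2$ coordinates. This preserves $G$, exchanges the two orders, and replaces $W$ by a reflected copy. Each column has at most $\Theta$ nonzero entries. The three statements therefore apply to $A^\top$, with the coefficient vector as the signal.

Each of the $p|T+W|$ columns at $T+W$ has a nonzero term and zero sum. By (Z), their number is less than the transposed version of $\operatorname{dom}$. In Lemma 8, the first term is now at most $\ell$, and there are at most $|W||T|$ pixel pairs. After undoing the reversal, the sets $M_i$ are contained in the sets $T+W_{>d-i}$. ∎

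## Appendix B. Proof of Proposition 1

1) Fix $u$ and $k$. Let $F$ map a sufficiently large finite input patch to the features within distance $R$ of $u$. Decodability gives a function $\phi$ with $x_k[u]=\phi(F(x))$.

The patch space is a finite union of closed, full-dimensional polyhedral cones $C$, on each of which $F$ equals a linear map $F_C$. Moving from an interior point of $C$ along $\ker F_C$ cannot change $x_k[u]$. Hence $\phi$ is linear on the polyhedral cone $F(C)$.

Choose a complete simplicial fan in feature space in which every $F(C)$ is a union of cones. Assign the value of $\phi$ to each ray generator in the image of $F$, and zero to the others. Linear interpolation extends $\phi$ to a continuous, positively homogeneous, piecewise linear function.

Such a function is a maximum of minima of its linear pieces (Ovchinnikov, 2002). Since $\max(a,b)=\sigma(a-b)+\sigma(b)-\sigma(-b)$, a bias-free ReLU network computes it. Apply these networks at every output pixel, one for each $k$ and each residue of $u$ modulo $s$. A final unpooling and convolution puts the results in place. This defines $\mathcal D$.

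For a fixed period, all masks are constant near almost every $x$. Differentiating $\mathcal D(\mathcal E(x))=x$ there gives $\tilde{\mathcal B}(x)\mathcal B(x)^\top=I$. Both factors are products of masks, sampling operators and fixed finite convolutions. Their norms are bounded uniformly in $x$ and the period, which gives both frame bounds.

2) For $m\ge2r$ and almost every $\Psi$, the rows of $A$ are nonzero and pairwise non-parallel. Indeed, rows at different pixels have different supports, and rows at one pixel are generic vectors of dimension $p|W|\ge2$.

Suppose that $D\sigma(Ax)=x$ for all $x$. Crossing only the zero hyperplane of the $i$-th row $a_i^\top$ changes the Jacobian by $\pm d_ia_i^\top$, where $d_i$ is the $i$-th column of $D$. The Jacobian is constant, so every $d_i$ vanishes, a contradiction. ∎

## Appendix C. Proof of Theorem 2

**Lemma 11.** *Suppose there is a $c>0$ such that $X(h,g)\ge c|S|$ for every $g$ and every $h$ with finite pixel support $S$. Then $\Psi$ is decodable.*

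*Proof.* Choose an integer $K$ with
$$\Big(1+\frac c{q|W|}\Big)^K>(2Kr+1)^d,$$
and let $R=Kr$. Suppose that $x$ and $x'$ have equal features within distance $R$ of $u$, but $x[u]\ne x'[u]$. Put $h=x-x'$ and $g=x+x'$. At each row within distance $R$, either $Ah=0$ or $Ag<0$.

Let $h_l$ be the restriction of $h$ to the pixels within distance $lr$ of $u$, and let $S_l$ be its support. For $l<K$, a row counted by $X(h_l,g)$ lies within distance $R$ of $u$. It thus has $Ah=0$ and $Ah_l\ne0$, so it sees a pixel of $S_{l+1}\setminus S_l$. Each pixel is seen by at most $q|W|$ rows. Therefore
$$c|S_l|\le q|W|\,(|S_{l+1}|-|S_l|).$$
Since $|S_0|=1$ and $|S_K|\le(2Kr+1)^d$, this contradicts the choice of $K$. ∎

In a finite family of linear forms, call a subfamily $Z$ *free* if it is linearly independent and its span contains no other member of the family.

**Lemma 12.**

1) *If a family of $L$ forms has a free subfamily $Z$, there is a point at which at most $(L-|Z|)/2$ of the forms are nonnegative.*

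2) *Let $S$ be finite. If the rows at $N(S)$ have a free subfamily omitting fewer than $2p|S|$ of them, then two distinct finitely supported signals have equal features.*

*Proof.* Choose a point in the common kernel of $Z$ at which no other form vanishes. After a possible sign change, at most half of the other forms are positive. Add a small multiple of a point at which all forms of $Z$ equal $-1$. This proves 1).

For 2), this gives a finitely supported $x$ at which fewer than $p|S|$ rows at $N(S)$ are nonnegative. Some nonzero $h$ supported in $S$ is annihilated by all those rows. For small $\epsilon$, the other rows at $N(S)$ remain negative at $x+\epsilon h$. Rows elsewhere are unchanged, so $\mathcal E(x+\epsilon h)=\mathcal E(x)$. ∎

If a subfamily of a fixed finite set of rows is free for one $\Psi$, it is free for almost every $\Psi$. This holds because freeness is witnessed by finitely many nonzero minors, which are polynomials in $\Psi$.

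### C.1 Proof

1) Let $\Psi\in\mathcal U$ and $\gamma=q-\rho p-3|W|>0$. Given $h$ with nonempty finite support $S$, use (1) to choose a nonempty $T\subset N(S)$ with $2|S|+|T+W|\le\rho|T|$. Lemmas 8 and 9 in case (a) give
$$q|T|\le2p|S|+p|T+W|+3|W||T|+2X(h,g).$$
Hence $X(h,g)\ge\gamma|T|/2\ge\gamma|S|/\rho$, and Lemma 11 applies.

2) Put $C=3|W|$. Since $q+C<\rho p$, there is a nonempty finite $S$ with
$$(q+C)|T|-p|T+W|<2p|S|\qquad\text{for all }T\subset N(S).$$
Form a bipartite graph with $q+C$ copies of each $t\in N(S)$ on the left and $p$ copies of each pixel of $N(S)+W$ on the right. Join two copies when the first pixel sees the second. By the defect form of Hall's theorem, some matching misses fewer than $2p|S|$ left vertices. If $m_t$ copies of $t$ are matched, then $\sum_{t\in T}m_t\le p|T+W|$ for every $T$.

Let $Z$ contain $\max\{m_t-C,0\}$ rows at each $t$. It omits at most $\sum_t(q+C-m_t)<2p|S|$ rows. We claim that it is free for $\Psi\in\mathcal U$.

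Otherwise, there is a dependency involving rows of $Z$ and at most one other row. Let it have $\ell$ rows and pixel set $T$, and put $T^+=\{t\in T:m_t>C\}$. No row is zero, so $T^+$ is nonempty and $|T|\le2|T^+|$. Then
$$\ell+|W||T|\le\sum_{t\in T^+}m_t-3|W||T^+|+1+2|W||T^+|\le p|T+W|,$$
contrary to Lemma 10. Thus $Z$ is free for almost every $\Psi$, and Lemma 12 completes the proof. ∎

## Appendix D. Proof of Theorem 3

**Lemma 13.** *Let $W$ be cubic in dimension $e$, let $S\subset\mathbb Z^e$ be finite, and put $T=N(S)$. Then $2|S|+|T+W|\le\rho_e|T|$.*

*Proof.* Assume that $S$ is nonempty. Put $b=ns$ and $\omega=r-s=n\delta$, so that $b-\omega\ge1$. Define
$$\bar T=T+[0,s]^e,\qquad C=\{c\in\mathbb Z^e:c+[0,b]^e\subset\bar T\},\qquad V(\lambda)=\operatorname{vol}(C+[0,\lambda]^e).$$
For $u\in S$, the set $N(\{u\})+[0,s]^e$ is a box $\prod_i[\alpha_i,\alpha_i']$. Its endpoints are integers satisfying
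$$\alpha_i'-\alpha_i\ge b,\qquad \alpha_i\le u_i-\omega,\qquad \alpha_i'\ge u_i+1.$$
These boxes cover $\bar T$, so $C+[0,b]^e=\bar T$ and $C+[0,b+\omega]^e=T+[0,r]^e$. Moreover, $C+[\omega,b]^e$ contains $\prod_i[\alpha_i+\omega,\alpha_i']$, which contains $u+[0,1]^e$. Consequently,
$$V(b-\omega)\ge|S|,\qquad V(b)=s^e|T|,\qquad V(b+\omega)=|T+W|.\tag{3}$$

Assign each point of $\mathbb R^e$ to its nearest point of $C$ in the maximum norm, breaking ties by a fixed order. By the triangle inequality, the cell of $c$ is star-shaped about $c$. Let $Q=[-\frac12,\frac12]^e$. The part of $C+\lambda Q$ in this cell is its intersection with $c+\lambda Q$. Integration along rays gives
$$V(\lambda)=\sum_{c\in C}\int_{\partial Q}\min\{\lambda,R_c(\theta)\}^e\,d\mu(\theta),$$
where $R_c$ is the radial function of the cell and $\mu$ is the cone measure on $\partial Q$.

For any $y\in[0,\infty]$, the cases $y\le b$ and $y\ge b$ give
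$$2\min\{b-\omega,y\}^e+\min\{b+\omega,y\}^e\le\max\Big\{3,\frac{2(b-\omega)^e+(b+\omega)^e}{b^e}\Big\}\min\{b,y\}^e.$$
The maximum equals $\rho_e/s^e$. Integrating and applying (3) proves the claim. ∎

### D.1 Proof

Lemma 13 gives $\rho(W,s)\le\rho_d$.

For the reverse inequality, first let $S$ be a large cube. Then $|S|/|N(S)|\to s^d$, and every $T$ satisfies $|T+W|\ge s^d|T|$. Hence $\rho(W,s)\ge3s^d$.

Next, take
$$S_0=\{r-s,\dots,ns-1\}^d,\qquad T_0=N(S_0)=\{0,s,\dots,(n-1)s\}^d.$$
Then $|S_0|=(s-\delta)^d|T_0|$. Every nonempty $I\subset\{0,s,\dots,(n-1)s\}$ satisfies
$$|I+\{0,\dots,r-1\}|\ge s|I|+r-s\ge(s+\delta)|I|.$$
Applying this one coordinate at a time gives
$$|T+W|\ge(s+\delta)^i\,|T+W_{>i}|\qquad(T\subset T_0,\ 0\le i\le d).\tag{4}$$
By the case $i=d$, the minimum in (1) at $S_0$ is at least $(s+\delta)^d+2(s-\delta)^d$. ∎

## Appendix E. Proof of Theorem 4

**The upper bound.** Let $\Psi\in\mathcal U$ and $\gamma=q-\rho_dp-\Delta>0$. Let $h$ have nonempty finite support $S$, and put $T=N(S)$. For $1\le i<d$, define
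$$S^{(i)}=\{(t_1,\dots,t_i,u_{i+1},\dots,u_d):u\in S,\ t\in N(\{u\})\}.$$
Then $M_i(h,T)\subset S^{(i)}$, and $M_i(g,T)\subset T+W_{>i}$ for every $g$.

Fix the first $i$ coordinates. The resulting slice of $T$ is obtained from the slice of $S^{(i)}$ by applying $N$ in dimension $d-i$. Summing Lemma 13 over the slices gives
$$2|M_i(h,T)|+|M_i(g,T)|\le\rho_{d-i}|T|.$$
Lemma 13 also gives $2\operatorname{col}(h,T)+\operatorname{col}(g,T)\le\rho_dp|T|$. By Lemmas 8 and 9 in case (b),
$$q|T|\le(\rho_dp+\Delta)|T|+2X(h,g).$$
Thus $X(h,g)\ge\gamma|S|/\rho_d$, and Lemma 11 applies.

**The bound $q^*\ge3s^dp+2d-1$.** Put $p'=s^dp$. By monotonicity in $q$, it suffices to treat $q=3p'+2d-2$.

On $s$-periodic signals, each channel has a constant response, given by a linear form on $\mathbb R^{p'}$. For almost every $\Psi$, any $p'$ of these forms are independent, so any $p'-1$ are free. By Lemma 12, there are an $s$-periodic $x$ and a set $J$ of $p'+d-1$ channels such that all other channels are strictly negative at $x$.

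We next construct a signal annihilated by the channels in $J$. This step is the generic non-invertibility of Law et al. (2009), which we verify for our supports. Define the polyphase matrix
$$H_{j,(k,b)}(\zeta)=\sum_{l:\,sl+b\in W}\psi_{j,k}[sl+b]\,\zeta^l,\qquad b\in\{0,\dots,s-1\}^d.$$
Consider the system $H_J(\zeta)w=0$ with $\zeta\in(\mathbb C\setminus\{0\})^d$ and $w_1=1$, where the first coordinate corresponds to $(k,b)=(1,0)$. It has $p'+d-1$ equations in as many unknowns. Since $r>s$, one choice of filters gives the equations
$$w_2=\dots=w_{p'}=0,\qquad(\zeta_i-1)w_1=0\quad(i\in[d]).$$
Their solution is nondegenerate. By the implicit function theorem, the system is solvable on a nonempty open set of complex filters. The solvable set is constructible by Chevalley's theorem, so it contains a nonempty Zariski-open set. It therefore contains almost every real $\Psi$, simultaneously for all $J$.

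Given a solution, put $h_k[sl+b]=\operatorname{Re}(\zeta^lw_{(k,b)})$. Then $h[0]\ne0$, and the channels in $J$ annihilate $h$. For any $R$ and sufficiently small $\epsilon\ne0$, the signals $x$ and $x+\epsilon h$ have equal features within distance $R$ of the origin. Hence $\Psi$ is not decodable.

**The bound $q^*>\rho_dp-\Delta-2$.** If $\rho_d=3s^d$, this follows from the preceding bound. Otherwise put $\lambda=s+\delta$, and suppose that $q\le\rho_dp-\Delta-2$. We use the sets $S_0$ and $T_0$ of Appendix D.

For $\Psi\in\mathcal U$, consider a dependency among rows at $T_0$ that uses at most $q_0$ rows per pixel. Lemma 10 and (4) give
$$p<q_0\lambda^{-d}+\sum_{i=1}^{d-1}\lambda^{-i}.$$
Since $\lambda^i\le\rho_i$, this forces $q_0>\lambda^dp-\Delta$.

Let $z=\max\{0,\lfloor\lambda^dp-\Delta\rfloor-1\}$, and choose $\min\{z,q\}$ rows at every pixel of $T_0$. By the preceding paragraph, and because no row is zero, this family is free for $\Psi\in\mathcal U$. It is thus free for almost every $\Psi$. We have $q-z<2(s-\delta)^dp$, so it omits fewer than $2p|S_0|$ rows. Lemma 12 shows that almost every $\Psi$ is non-injective. ∎

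## Appendix F. Proof of Corollary 6

Choose a decodable first layer, and give all later layers positive taps. Their inputs are nonnegative, so their ReLUs act as the identity. We claim that, for almost all such taps, their combined transfer matrix has rank $q_1$ at every $\zeta\in(\mathbb C\setminus\{0\})^d$.

Suppose this holds for the product $H$ so far, starting from $H=I$. Let $H'$ be the transfer matrix of the next layer. For fixed $\zeta$ and $[w]\in\mathbb{CP}^{q_1-1}$, the equation $H'(\zeta)H(\zeta)w=0$ imposes $q_1+d$ independent linear conditions on the new taps. The pair $(\zeta,[w])$ varies in dimension $q_1+d-1$. The bad taps therefore lie in a proper algebraic subset. Induction and Fubini's theorem prove the claim.

By the Nullstellensatz, the maximal minors of the combined matrix generate the Laurent polynomial ring. Cramer's rule then gives a Laurent polynomial left inverse, whose coefficients may be replaced by their real parts. This finite convolution recovers the first-layer features, and Proposition 1 recovers the input. ∎

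## References

Bruna, J., Szlam, A., and LeCun, Y. Signal recovery from pooling representations. *ICML*, 2014.

Danilov, V., Karzanov, A., and Koshevoy, G. Coherent fans in the space of flows in framed graphs. *FPSAC*, 2012.

Gale, D. Neighboring vertices on a convex polyhedron. In *Linear Inequalities and Related Systems*. Princeton University Press, 1956.

Haider, D., Ehler, M., and Balazs, P. Injectivity of ReLU layers: Tools from frame theory. arXiv:2406.15856, 2024.

Karlin, S. *Total Positivity*. Stanford University Press, 1968.

Kneser, M. Über den Rand von Parallelkörpern. *Math. Nachr.*, 5, 1951.

Law, K. L., Fossum, R. M., and Do, M. N. Generic invertibility of multidimensional FIR multirate systems and filter banks. *ICASSP*, 2009.

Maillard, A., Bandeira, A. S., Belius, D., Dokmanić, I., and Nakajima, S. Injectivity of ReLU networks: Perspectives from statistical physics. Preprint, 2023.

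Ovchinnikov, S. Max-min representation of piecewise linear functions. *Beiträge Algebra Geom.*, 43, 2002.

Puthawala, M., Kothari, K., Lassas, M., Dokmanić, I., and de Hoop, M. Globally injective ReLU networks. *JMLR*, 23, 2022. arXiv:2006.08464.

Stachó, L. L. On the volume function of parallel sets. *Acta Sci. Math. (Szeged)*, 38, 1976.

Xie, X. The injectivity threshold of a Gaussian ReLU layer. arXiv:2610.07492, 2026.

Ye, J. C., Han, Y., and Cha, E. Deep convolutional framelets: A general deep learning framework for inverse problems. *SIAM J. Imaging Sci.*, 11, 2018.

Ye, J. C. and Sung, W. K. Understanding geometry of encoder-decoder CNNs. *ICML*, 2019. arXiv:1901.07647.
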